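# Sharp Thresholds for Separating Communities by Local Persistence Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

Persistence diagrams of node neighborhoods serve as features in graph neural networks. Zhao et al. (2020) supported their use with a Wasserstein lower bound for a dense two-community stochastic block model. We determine the separation margin to first order, for all nodes at once, in block models with a fixed number $k$ of linear-size communities and positive connection rates. We filter neighborhoods up to a fixed radius $r$ by hop distance, and allow any degree scale $d=\Omega(\log n)$ with $d^{r-1}=o(n)$. Above an explicit threshold, the diagrams recover the communities exactly. Below it, polynomially many nodes from different communities have identical diagrams. At logarithmic degree and for almost every connectivity matrix, radius $k$ attains the information-theoretic threshold and radius $k-1$ does not. For $d^{2r}=o(n)$, the one-dimensional diagrams have their own sharp threshold, at $d$ of order $(n\log n)^{1/(2r+1)}$, and can separate communities of equal expected degree. We also compute the margin of the original dense construction, which corrects the earlier bound.

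## 1 INTRODUCTION

Graph neural networks classify a node by combining messages from the nodes around it. The weight that a message deserves depends on the structure near its endpoints, so many architectures take structural summaries of neighborhoods as extra input. Zhao et al. (2020) introduced persistent homology in this role.

Their theoretical support is a statement about a dense stochastic block model (SBM). It has two communities $C_1,C_2$ of sizes $n_1,n_2$, inner edge probabilities $p_1,p_2$, and cross probability $q<\min\{p_1,p_2\}$. The 1-hop neighborhood $G_u$ of each node is filtered by an estimate of the edge probabilities. Their Theorem 1 states that for $u\in C_1$ and $v\in C_2$, with high probability,
$$
\begin{aligned}
W_1(\mathrm{Dg}_0G_u,\mathrm{Dg}_0G_v)&\ge c\max_{i} n_i\,|p_i-q-\epsilon|,\\
W_1(\mathrm{Dg}_1G_u,\mathrm{Dg}_1G_v)&\ge c\max_{i} n_i^2\,|p_i^3-p_iq^2-2\epsilon|.
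\end{aligned}\tag{1}
$$

However, networks in practice are sparse, and in a sparse graph the atypical nodes decide whether a margin survives. Moreover, (1) needs a global estimate of the model before any diagram is computed. It also leaves the constant unspecified and has no converse.

In this paper, we find when local diagrams separate communities, and by how much. Our main descriptor function is the hop distance to the center. This is the unweighted form of the descriptor inside the network of Zhao et al., and it requires no estimation. We fix the number $k$ of communities and the radius $r$, and write $d$ for the degree scale. There are three contributions.

- For $d=\Omega(\log n)$ and $d^{r-1}=o(n)$, we compute the margin over all pairs of nodes and the sharp threshold at which it becomes positive (Theorem 1). For almost every connectivity matrix, radius $k$ succeeds down to the limit for arbitrary algorithms, and no smaller radius does (Proposition 1).
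- For $d^{2r}=o(n)$, we find the sharp threshold and margin of the one-dimensional diagrams alone (Theorem 2). The threshold lies at $d\asymp(n\log n)^{1/(2r+1)}$.
- In the dense setting of (1), we replace the lower bounds by asymptotic formulas (Theorem 3). Under the standard conventions, these show that (1) needs correcting. We also show that 2-hop distance diagrams separate every such model unless it is symmetric.

**Related Work.** Tian and Wang (2019) proved a central limit theorem for the loops among the neighbors of a node in an Erdős–Rényi graph. They also observed that distance diagrams count the edges between consecutive layers, which is the starting point of our proof. Yan et al. (2025) compared these diagrams with the Weisfeiler–Lehman hierarchy and showed that they distinguish most pairs of low-degree regular graphs. Neither result gives a threshold for separating communities.

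Abbe and Sandon (2015) found the information-theoretic threshold for exact recovery in the general SBM. We borrow their divergence, their Poisson analysis of degree profiles, and the idea of comparing spheres of several radii through powers of the mean matrix. Their algorithm first computes an approximate labeling of the whole graph, whereas our diagrams use no labels. At radius one, Theorem 1 reduces to classification by degree gaps, as studied by Channarond et al. (2012), so its main content is at $r\ge2$.

Uniform concentration of rooted subgraph counts goes back to Spencer (1990); see also Šileikis and Warnke (2019), and Araújo et al. (2023) for extremes of tree counts. Maugis (2020) and Sogan and Rebafka (2026) use rooted counts for inference in inhomogeneous random graphs. The scale in Theorem 2 is the one this literature suggests for rooted cycles. The theorem supplies the sharp constant and the Wasserstein margin.

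**Outline.** Section 2 defines the diagrams and the model. Section 3 states and discusses the results. All proofs are in the Supplementary Material.

## 2 PERSISTENT HOMOLOGY

**Graph Setting.** Regard a connected graph $X$ as a 1-dimensional complex with a piecewise linear function $f$. Let $\mathrm{Dg}_0$ be the 0-dimensional diagram of the superlevel-set filtration, with the surviving component recorded as $(\max f,\min f)$. Let $\mathrm{Dg}_1$ be the loop part of the extended persistence diagram. It has one point for each of the $\beta_1(X)$ independent loops.

We write every point as $(t_2,t_1)$ with $t_1\le t_2$, and call $[t_1,t_2]$ its *span*. The following standard formula determines $\mathrm{Dg}_1$, including its points on the diagonal (Cohen-Steiner et al., 2009; Bendich et al., 2013):
$$
\#\{\text{points of }\mathrm{Dg}_1\text{ with span inside }[t_1,t_2]\}=\beta_1\big(f^{-1}[t_1,t_2]\big).\tag{2}
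$$

**Local Diagrams.** Let $S_s(u)$ be the set of nodes at distance $s$ from $u$. Let $B_s(u)$ be the subgraph induced by the nodes at distance at most $s$. Give each node of $B_s(u)$ its distance to $u$, and extend linearly along edges. The resulting diagrams are $\mathrm{Dg}^s_0(u)$ and $\mathrm{Dg}^s_1(u)$, and their multiset union is $\mathrm{Dg}^s(u)$.

**Metrics for Persistence Diagrams.** The distance $W_1$ is the least total $\ell_\infty$ cost of a matching between two diagrams, where points may be matched to the diagonal. To put the radii on a common scale, set
$$
\delta_r(u,v)=\max_{1\le s\le r}\ \frac{2}{d^{s}}\,W_1\big(\mathrm{Dg}^s(u),\mathrm{Dg}^s(v)\big).
$$

**SBM Model.** Fix $k\ge2$, a positive probability vector $\pi$, and a symmetric $k\times k$ matrix $Q$ with positive entries. The $n$ nodes form communities $C_1,\dots,C_k$ of sizes $n_a=\pi_an+O(n^{2/3})$. A node of $C_a$ and a node of $C_b$ are joined with probability $dQ_{ab}/n$, independently over pairs, where $d=d(n)$.

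Let $M_{ab}=Q_{ab}\pi_b$, and let $\mu_i$ be the $i$-th row of $M$. With $\mathbf 1$ the all-ones column, a node of $C_i$ has expected degree about $d\,\mu_i\mathbf 1$. For a positive vector or scalar $\mu$, define
$$
I(x;\mu)=\sum_a\Big(x_a\log\frac{x_a}{\mu_a}-x_a+\mu_a\Big),\qquad K(\mu,\tau)=\{x\ge0: I(x;\mu)\le\tau\}.
$$
The set $K(\mu,\tau)$ is compact and convex. The Chernoff–Hellinger divergence is
$$
D_+(\mu,\nu)=\max_{t\in[0,1]}\sum_a\big(t\mu_a+(1-t)\nu_a-\mu_a^t\nu_a^{1-t}\big).
$$

Abbe and Sandon (2015, Theorem 1) proved that for $d=\log n$ and labels drawn independently from $\pi$, exact recovery is possible if and only if $\min_{i\ne j}D_+(\mu_i,\mu_j)\ge1$. Independent labels meet our size condition with high probability (whp), so our results apply to their model.

## 3 SEPARATING COMMUNITIES

### 3.1 The Sharp Threshold

For a row vector $x\in\mathbb R^k$, let $\Lambda_r(x)=(x\mathbf 1,\ xM\mathbf 1,\dots,xM^{r-1}\mathbf 1)$.

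**Definition 1.** *The $r$-hop divergence between communities $i$ and $j$ is*
$$
D_r(i,j)=\min\big\{\max\{I(x;\mu_i),I(y;\mu_j)\}\ :\ x,y\ge0,\ \Lambda_r(x)=\Lambda_r(y)\big\}.
$$

**Theorem 1.** *Fix $r\ge1$. Suppose that $(\log n)/d\to\tau\in[0,\infty)$ and $d^{r-1}=o(n)$. Put $Y_i=\Lambda_r(K(\mu_i,\tau))$ and $D=\min_{i\ne j}D_r(i,j)$.*

*(a) For $i\ne j$, in probability,*
$$
\min_{u\in C_i,\ v\in C_j}\delta_r(u,v)\ \longrightarrow\ \gamma_{ij}:=\mathrm{dist}_\infty(Y_i,Y_j).
$$
*The limit is positive if and only if $D_r(i,j)>\tau$.*

*(b) Suppose $D>\tau$, and fix $0<\epsilon<\min_{i\ne j}\gamma_{ij}$. Link $u$ and $v$ whenever $\delta_r(u,v)\le\epsilon$. Then whp the connected components are exactly $C_1,\dots,C_k$.*

*(c) Suppose $D_r(i,j)<\tau$. Then whp there is a set containing at least $n^{1-D_r(i,j)/\tau-o(1)}$ nodes from each of $C_i$ and $C_j$, on which $\mathrm{Dg}_0^s$ and $\mathrm{Dg}_1^s$ are constant for every $s\le r$. If $D<\tau$, the best rule that labels each node by a function of these diagrams makes $n^{1-D/\tau+o(1)}$ errors whp.*

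*(d) If $d^{r+1}=o(n)$, then (a) and (b) also hold with $\mathrm{Dg}^s_0$ in place of $\mathrm{Dg}^s$.*

To see where the threshold comes from, suppose that $u$ has $dx_a$ neighbors in $C_a$. The values of $x$ that occur in $C_i$ fill out $K(\mu_i,\tau)$. Later layers are so large that their growth is essentially deterministic, even at the worst node. The diagrams therefore record $\Lambda_r(x)$, and each further hop measures one more linear function of the hidden vector $x$. The next result says when these measurements suffice.

**Proposition 1.** *Let $\mu_i\ne\mu_j$, and let $h$ be the column vector with entries $\log(Q_{ia}/Q_{ja})$. Then $D_r(i,j)\le D_+(\mu_i,\mu_j)$, with equality if and only if*
$$
h\in\mathrm{span}\{\mathbf 1,M\mathbf 1,\dots,M^{r-1}\mathbf 1\}.
$$
*For each $\pi$ and Lebesgue-almost every $Q$, all pairs $i\ne j$ satisfy*
$$
D_{k-1}(i,j)<D_k(i,j)=D_+(\mu_i,\mu_j).
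$$

The spanning vectors are the columns of a walk matrix in the sense of Godsil (2012). For two communities with different expected degrees, $\mathbf 1$ and $M\mathbf 1$ span the plane. Apart from the boundary case $D_+=\tau$, two hops then recover the communities whenever any algorithm can.

For example, take $d=\log n$, $\pi=(\frac12,\frac12)$, $Q_{11}=16$, $Q_{22}=9$ and $Q_{12}=1$. Then $D_1\approx0.23$ and $D_2\ge3.25$. One hop misclassifies about $n^{0.77}$ nodes, and two hops misclassify none.

### 3.2 The Information in Loops

If all expected degrees are equal, then $D_r(i,j)=0$ for every $r$, and the margin in Theorem 1 vanishes. Loops can still separate such communities, at a higher density.

**Theorem 2.** *Fix $r\ge1$, and put $m=d^{2r+1}/n$ and $\theta_i=\frac12(M^{2r}Q)_{ii}$. Suppose that $(\log n)/m\to\sigma\in[0,\infty)$ and $d^{2r}=o(n)$. Then for $i\neq j$, in probability,*
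$$
\frac1m\min_{u\in C_i,\ v\in C_j}W_1\big(\mathrm{Dg}_1^r(u),\mathrm{Dg}_1^r(v)\big)\ \longrightarrow\ \frac r2\,\mathrm{dist}\big(K(\theta_i,\sigma),K(\theta_j,\sigma)\big).
$$
*The limit is positive if and only if $D_+(\theta_i,\theta_j)>\sigma$. If $D_+(\theta_i,\theta_j)<\sigma$, then whp some $u\in C_i$ and $v\in C_j$ have $\mathrm{Dg}_1^s(u)=\mathrm{Dg}_1^s(v)$ for all $s\le r$.*

Consider two communities with equal expected degrees and $Q_{12}<\min\{Q_{11},Q_{22}\}$. Equation (7) below shows that $\theta_1\ne\theta_2$ exactly when $\pi_1\neq\pi_2$. In that case, 1-hop loops begin to separate all nodes at $d^3=n\log n/D_+(\theta_1,\theta_2)$.

### 3.3 The Dense Model

We return to the setting of (1). Let $k=2$, $d=n$, $Q_{ii}=p_i$ and $Q_{12}=q$, with fixed $0<q<\min\{p_1,p_2\}$. Let $\widehat P$ be any estimate of the edge probabilities whose largest error is $o(1)$ whp. Zhao et al. use the estimator of Eldridge et al. (2016).

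On $G_u=B_1(u)$, give each edge $e$ the value $\widehat P_e$ at its midpoint. Give each node the largest value of an incident edge of $G_u$, and interpolate linearly. Denote the resulting diagrams by $\mathrm{Dg}_0G_u$ and $\mathrm{Dg}_1G_u$.

**Theorem 3.** *The following hold whp, uniformly over $u\in C_1$ and $v\in C_2$.*

*(a) For the descriptor $\widehat P$,*
$$
\begin{aligned}
W_1(\mathrm{Dg}_0G_u,\mathrm{Dg}_0G_v)&=o(n),\\
W_1(\mathrm{Dg}_1G_u,\mathrm{Dg}_1G_v)&=\tfrac12\,n_1n_2\,q^2\,|p_1-p_2|\,\big(\max\{p_1,p_2\}-q\big)+o(n^2).
\end{aligned}
$$

*(b) For the hop distance, put $g_i=\big(\mu_i\mathbf 1,\ \mu_iM\mathbf 1-(M^2Q)_{ii}\big)$. Then $\delta_2(u,v)=\|g_1-g_2\|_\infty+o(1)$, while $\delta_2=o(1)$ uniformly within each community. We have $g_1\ne g_2$ unless both $p_1=p_2$ and $\pi_1=\pi_2$.*

With the conventions of Section 2 and a constant $c>0$, part (a) shows that the first inequality in (1) fails. The second has the right order exactly when $p_1\neq p_2$. This agrees with the informal reading given by Zhao et al., that the diagrams distinguish communities of different densities. Part (b) also separates communities of equal density and different relative sizes.

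## 4 CONCLUSION

In the stated ranges of the degree, we have determined the margin between the local persistence diagrams of different communities, and the thresholds at which it appears. For generic block models of logarithmic degree, the radius needed for optimal recovery equals the number of communities. We leave open exact recovery at the thresholds themselves, growing $k$ and $r$, and equal-degree models outside the ranges of Theorems 2 and 3. Our converses concern each node's own diagrams, and do not limit a network that goes on to exchange them between nodes.

# SUPPLEMENTARY MATERIAL

## A PRELIMINARY LEMMAS

Let $Z_s(u)$ be the row vector $(|S_s(u)\cap C_a|)_a$. Let $e_s(u)$ be the number of edges between $S_{s-1}(u)$ and $S_s(u)$. Implicit constants depend only on the fixed parameters. We use three standard facts.

**(F1)** Let $X$ be a sum of independent Bernoulli variables with mean $\lambda$. Then $\Pr(X\ge x)\le e^{-I(x;\lambda)}\le(e\lambda/x)^x$ for $x\ge\lambda$, and $\Pr(X\le x)\le e^{-I(x;\lambda)}$ for $x\le\lambda$ (Janson et al., 2000, Section 2.1).

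**(F2)** Let $N\ge n^{\Omega(1)}$, $\lambda=Np=\Theta(\log n)$ and $z=O(\log n)$. Then
$$\Pr(\mathrm{Bin}(N,p)=z)=(1+o(1))\,e^{-\lambda}\lambda^z/z!=e^{-I(z;\lambda)+o(\log n)}.$$
By convolution, the same holds for a sum of boundedly many independent such binomials, with $\lambda$ the total mean.

**(F3)** If $p\to0$, $\lambda=Np\to\infty$ and $z=\lambda+O(\sqrt\lambda)$ is an integer, then $\Pr(\mathrm{Bin}(N,p)=z)=\Omega(\lambda^{-1/2})$.

If an error bound fails with probability $n^{-\omega(1)}$ for every fixed relative tolerance $\epsilon$, then we may let $\epsilon\to0$ slowly. We use this to write errors as $o(\cdot)$.

The first assertion of the next lemma is Claim A.2 of Tian and Wang (2019). We include a proof.

**Lemma 1.** *For $1\le t\le s$, exactly $e_t(u)$ points of $\mathrm{Dg}^s(u)$ have a span containing $[t-1,t]$. Consequently,*
$$
\Big|W_1(\mathrm{Dg}^s(u),\mathrm{Dg}^s(v))-\tfrac12|e_s(u)-e_s(v)|\Big|\le\sum_{t<s}\big(e_t(u)+e_t(v)\big).
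$$

*Proof.* Let $A$ be the subgraph induced by $S_t\cup\dots\cup S_s$. Exactly $\beta_0(A)$ points of $\mathrm{Dg}_0^s$ cover $[t-1,t]$. All coordinates are integers, so by (2) the number of such points in $\mathrm{Dg}^s_1$ is $\beta_1(B_s)-\beta_1(A)-\beta_1(B_{t-1})$. Both balls are connected, so Euler's formula turns this into $e_t-\beta_0(A)$. This proves the first assertion.

Now move each point covering $[s-1,s]$ to $(s,s-1)$, and every other point to the diagonal. Each move costs at most the number of intervals $[t-1,t]$, $t<s$, that the point covers. Hence $\mathrm{Dg}^s(u)$ is within $\sum_{t<s}e_t(u)$ of the diagram with $e_s(u)$ copies of $(s,s-1)$. Two diagrams of this form are at distance half the difference of their multiplicities. ∎

**Lemma 2.** *Suppose $\log n=O(d)$ and $d^\ell=o(n)$ for a fixed $\ell\ge0$. With probability $1-O(n^{-3})$, all degrees are $O(d)$ and, uniformly in $u$,*
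$$
\begin{aligned}
Z_s(u)&=d^{s-1}Z_1(u)M^{s-1}+o(d^s)&&(1\le s\le\ell),\\
e_s(u)&=d^{s-1}Z_1(u)M^{s-1}\mathbf 1+o(d^s)&&(1\le s\le \ell+1).
\end{aligned}
$$
*If $\log n=o(d)$, then also $Z_1(u)=d\mu_i+o(d)$ uniformly over $u\in C_i$.*

*Proof.* The degree bound and the last assertion follow from (F1) and a union bound. The case $s=1$ is an identity.

Let $1\le s\le\ell$, and reveal the pairs meeting $B_{s-1}(u)$. This determines $S_s(u)$, and we may assume that $B_s(u)$ has $O(d^s)=o(n)$ nodes. The pairs from $S_s(u)$ to the outside of $B_s(u)$ are still unrevealed. So $e_{s+1}$ is a sum of independent Bernoulli variables with mean $dZ_sM\mathbf 1+o(d^{s+1})$, and
$$
Z_{s+1}(b)\sim\mathrm{Bin}\Big(n_b-|B_s\cap C_b|,\ 1-\prod_a(1-dQ_{ab}/n)^{Z_s(a)}\Big).\tag{3}
$$
If $s+1\le\ell$, the mean in (3) is $d(Z_sM)_b+o(d^{s+1})$. By (F1), a deviation of $\epsilon d^{s+1}$ in either variable has probability $e^{-\Omega(d^2)}=n^{-\omega(1)}$. A union bound over $u$ and induction on $s$ finish the proof. ∎

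Let $H(u)$ be $B_r(u)$ with the edges inside $S_r(u)$ removed.

**Lemma 3.** *Each of the following holds with probability $1-O(n^{-3})$.*

*(a) If $\log n=O(d)$ and $d^{r+1}=o(n)$, then $\beta_1(B_s(u))=o(d^s)$ for all $u$ and $1\le s\le r$.*

*(b) If $\log n=O(m)$, where $m=d^{2r+1}/n$, then $\beta_1(H(u)\cup H(v))=o(m)$ for all $u,v$, including $u=v$.*

*In case (b), a given $H(u)$ is a tree with probability $1-O(m/d)-O(n^{-3})$.*

*Proof.* Reveal the subgraph by breadth-first search from its root or roots, testing one pair at a time. Call a test *internal* if both nodes were already discovered. The edges found by the other tests form a forest, so $\beta_1$ is at most the number of successful internal tests.

When all degrees are $O(d)$, there are $O(d^{2s})$ internal tests in (a) and $O(d^{2r-1})$ in (b). Each succeeds with conditional probability $O(d/n)$. Outside the event that the degree bound fails, the count is therefore dominated by a binomial of mean $o(d^s)$ in (a) and $O(m/d)=o(m)$ in (b).

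By (F1), these binomials exceed $\epsilon d^s$ and $\epsilon m$, respectively, with probability $n^{-\omega(1)}$. Take a union bound over the roots. The last assertion is Markov's inequality. ∎

Let $O_{uv}$ be the event that $B_r(u)$ and $B_r(v)$ share a node.

**Lemma 4.** *Suppose $d^{2r-1}=o(n)$. For $u\in C_i$, let $A_u$ be an event determined by the labeled graph $B_r(u)$, on which $B_{r-1}(u)$ has $O(d^{r-1})$ nodes. Suppose these events have a common probability $p$, that $np\to\infty$, and that*
$$
\sum_{u\ne v}\Pr(A_u\cap A_v\cap O_{uv})=o(n^2p^2).\tag{4}
$$
*Then whp $(1+o(1))n_ip$ of the events occur.*

*Proof.* Let $T^\circ$ denote the nodes of depth less than $r$ in a rooted graph $T$. The event $B_r(u)=T$ prescribes all pairs inside $T$, and forbids edges from $T^\circ$ to the outside.

If $T_1$ and $T_2$ are node-disjoint, a pair prescribed by both joins $T_1^\circ$ to $T_2^\circ$, and both require it to be absent. There are $O(d^{2r-2})$ such pairs. The joint probability of $B_r(u)=T_1$ and $B_r(v)=T_2$ therefore exceeds the product by a factor of at most
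$$(1-O(d/n))^{-O(d^{2r-2})}=1+o(1).$$
Summing gives $\Pr(A_u\cap A_v\setminus O_{uv})\le(1+o(1))p^2$. With (4), the number of events that occur has variance $o(n^2p^2)$, and Chebyshev's inequality applies. ∎

## B PROOF OF THEOREM 1

When $\tau>0$, we have $d=(1/\tau+o(1))\log n$. By (F2), for $u\in C_i$ and uniformly over $z=O(d)$,
$$
\Pr(Z_1(u)=z)=n^{-I(z/d;\,\mu_i)/\tau+o(1)}.\tag{5}
$$
The main step shows that prescribing all later layers exactly costs only a further factor $n^{o(1)}$.

**Lemma 5.** *Let $\tau>0$, and let $x$ be a positive vector with $I(x;\mu_i)<\tau$. Let $z_s=d^sxM^{s-1}+O(1)$, $1\le s\le r$, be integer vectors. Then whp there are $n^{1-I(x;\mu_i)/\tau+o(1)}$ nodes $u\in C_i$ such that $Z_s(u)=z_s$ for all $s\le r$ and $B_r(u)$ is a tree with all leaves at depth $r$.*

*Proof.* Let $A_u$ be the event described, and let $p$ be its probability. The first layer has the required profile with probability $n^{-I(x;\mu_i)/\tau+o(1)}$, by (5).

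Suppose the first $s<r$ layers have the required profiles. Since $d=\Theta(\log n)$ and $n_b=\pi_bn+O(n^{2/3})$, the binomials in (3) have means $d(z_sM)_b+o(1)=\Theta(d^{s+1})$. They are independent over $b$. Moreover,
$$z_{s+1}-dz_sM=O(d)=O(d^{(s+1)/2}).$$
By (F3), $Z_{s+1}=z_{s+1}$ with conditional probability $d^{-O(1)}=n^{-o(1)}$.

Now condition on the sets $S_1,\dots,S_r$, with these profiles. The neighborhoods in $S_s$ of the nodes of $S_{s+1}$ are independent, each conditioned to be nonempty. Three defects are possible.

- A given node of $S_{s+1}$ has two neighbors in $S_s$ with probability $O(d^{s+1}/n)$.
- For $s<r$, a given node of $S_s$ has no neighbor in $S_{s+1}$ with probability at most $(1-\Omega(1/|S_s|))^{|S_{s+1}|}=e^{-\Omega(d)}$.
- A given pair inside a layer is an edge with probability $O(d/n)$.

The ball has $O(d^r)$ nodes, so with conditional probability $1-o(1)$ there is no defect. Hence $p=n^{-I(x;\mu_i)/\tau+o(1)}$, and $np\ge n^{\Omega(1)}$.

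On $O_{uv}$, the node $v$ lies in $B_{2r}(u)$. By the degree bound, the sum in (4) is at most $np\cdot O(d^{2r})+O(n^{-1})=o(n^2p^2)$. Lemma 4 completes the proof. ∎

**Parts (a) and (b).** We first show that $\{Z_1(u)/d:u\in C_i\}$ converges in probability to $K(\mu_i,\tau)$ in Hausdorff distance. For $\tau=0$, this is Lemma 2.

Let $\tau>0$. Summing (5) over the $O(d^k)$ possible profiles gives, for every fixed $\rho>0$,
$$
\mathbb E\,\#\{u\in C_i:\ \deg u=O(d),\ I(Z_1(u)/d;\mu_i)>\rho\}\le n^{1-\rho/\tau+o(1)}.\tag{6}
$$
So for each $\rho>\tau$, whp all profiles lie in $K(\mu_i,\rho)$. These compact sets decrease to $K(\mu_i,\tau)$ as $\rho\downarrow\tau$. Conversely, by convexity, the positive vectors with $I(x;\mu_i)<\tau$ are dense in $K(\mu_i,\tau)$. Applying Lemma 5 to a finite net of them proves the claim.

Put $w(u)=(e_s(u)/d^s)_{s\le r}$. By Lemma 1 and Lemma 2 with $\ell=r-1$, whp and uniformly,
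$$
w(u)=\Lambda_r(Z_1(u)/d)+o(1),\qquad \delta_r(u,v)=\|w(u)-w(v)\|_\infty+o(1).
$$
Thus $\{w(u):u\in C_i\}$ converges to $Y_i$ in Hausdorff distance, which gives the limit in (a). The compact sets $Y_i$ and $Y_j$ are disjoint exactly when $D_r(i,j)>\tau$.

For (b), part (a) excludes links between communities. Within $C_i$, take two nodes and their nearest points in the convex set $Y_i$. Divide the segment between these points into steps of length at most $\epsilon/2$. Each division point is within $o(1)$ of some $w(u)$ with $u\in C_i$, so the two nodes are joined by a chain of links.

**Part (c).** Fix $\eta>0$ with $D_r(i,j)+\eta<\tau$. Take a minimizing pair in Definition 1, and mix both vectors with a small amount of the all-ones vector. This gives positive $x,y$ with $\Lambda_r(x)=\Lambda_r(y)$ and both rates at most $D_r(i,j)+\eta$.

For each $s\le r$, the vectors $d^sxM^{s-1}$ and $d^syM^{s-1}$ have the same coordinate sum. We can therefore round them, with error $O(1)$, to integer vectors $z_s$ and $z_s'$ with equal sums.

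Apply Lemma 5 to $(z_s)$ in $C_i$ and to $(z'_s)$ in $C_j$. In each community we obtain at least $n^{1-(D_r(i,j)+\eta)/\tau-o(1)}$ nodes. Their balls are trees with all leaves at depth $r$, and they all have the same layer sizes.

For such a tree, $\mathrm{Dg}_1^s$ is empty and every point of $\mathrm{Dg}_0^s$ is born at $s$. By Lemma 1, the layer sizes $|S_t|=e_t$ then determine $\mathrm{Dg}_0^s$. Letting $\eta\to0$ proves the first assertion.

A rule based on the diagrams gives all these nodes the same label, so it makes at least $n^{1-D/\tau-o(1)}$ errors. For the upper bound we may assume $D>0$. Fix $0<\rho<D$, so that the compact sets $\Lambda_r(K(\mu_i,\rho))$ are pairwise disjoint. Assign $u$ to the set nearest to $w(u)$, which Lemma 1 reads off from the diagrams. Whp this rule errs only on nodes counted in (6). Apply Markov's inequality and let $\rho\uparrow D$.

**Part (d).** By Lemma 3(a), deleting $\mathrm{Dg}_1^s(u)$ moves $\mathrm{Dg}^s(u)$ by $o(d^s)$ in $W_1$. This changes $\delta_r$ by $o(1)$. ∎

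## C PROOF OF PROPOSITION 1

Let $\mu\ne\nu$ be positive vectors of any dimension, and put $h=\log(\mu/\nu)$ and $x^{(t)}=\mu^t\nu^{1-t}$ coordinatewise. Let $F(t)$ be the function maximized in the definition of $D_+$. Direct calculation gives
$$
\begin{aligned}
tI(x;\mu)+(1-t)I(x;\nu)&=I(x;x^{(t)})+F(t),\\
I(x^{(t)};\mu)-I(x^{(t)};\nu)&=F'(t).
\end{aligned}
$$
The function $F$ is strictly concave and vanishes at $0$ and $1$. From now on let $t\in(0,1)$ be its maximizer, and put $x^*=x^{(t)}$. Both rates equal $D_+(\mu,\nu)$ at $x^*$, and the first identity gives
$$D_+(\mu,\nu)=\min_x\max\{I(x;\mu),I(x;\nu)\}.$$
This formula also holds trivially for $\mu=\nu$.

Take $\mu=\mu_i$ and $\nu=\mu_j$. Choosing $x=y=x^*$ shows that $D_r\le D_+$. The gradients of the two rates at $x^*$ are $-(1-t)h$ and $th$, so convexity gives
$$
tI(x;\mu)+(1-t)I(y;\nu)\ge D_++t(1-t)\,(y-x)h .
$$
If $h$ lies in the span, then $\Lambda_r(x)=\Lambda_r(y)$ forces $(y-x)h=0$, and $D_r=D_+$. Otherwise there is a row vector $\xi$ with $\Lambda_r(\xi)=0$ and $\xi h>0$. For small $\epsilon>0$, the pair $x=x^*+\epsilon\xi$, $y=x^*-\epsilon\xi$ lowers both rates, and $D_r<D_+$.

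For the last assertion, consider
$$\det(\mathbf 1,M\mathbf 1,\dots,M^{k-1}\mathbf 1)\quad\text{and}\quad\det(\mathbf 1,M\mathbf 1,\dots,M^{k-2}\mathbf 1,h).$$
Both are real-analytic on the connected set of symmetric matrices $Q$ with positive entries. It suffices to show that neither vanishes identically.

Choose the diagonal of $Q$ so that the numbers $\lambda_a=\pi_aQ_{aa}$ are distinct, with no other one between $\lambda_i$ and $\lambda_j$. Let all off-diagonal entries equal $\eta\to0$. The first determinant tends to a nonzero Vandermonde determinant.

The vector $h/\log(1/\eta)$ tends to the vector with entries $1$ at $i$, $-1$ at $j$, and $0$ elsewhere. Suppose the second determinant, divided by $\log(1/\eta)$, tended to zero. Then a polynomial of degree at most $k-2$ would take these values at the $\lambda_a$. It would have $k-2$ roots at the other $\lambda_a$, and one more between $\lambda_i$ and $\lambda_j$. This is impossible. ∎

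## D PROOF OF THEOREM 2

The hypotheses give $m=o(d)$ and $d\ge n^{1/(2r+1)}$ for large $n$. By Lemma 2, $Z_r(u)=d^r(M^r)_{i\cdot}+o(d^r)$ uniformly over $u\in C_i$.

Call an edge inside $S_r(u)$ a *closing edge*, and let $X_u$ count them. Given a typical $H(u)$, the variable $X_u$ is a sum of independent Bernoulli variables with mean
$$
(1+o(1))\frac d{2n}Z_rQZ_r^{\top}=(\theta_i+o(1))\,m.
$$
Here we used $QM^\top=MQ$. By (F1) and a union bound, whp every $X_u/m$ with $u\in C_i$ is within $o(1)$ of $K(\theta_i,\sigma)$.

**Shape of the diagram.** Fix a breadth-first tree of $H(u)$. Call the subtrees rooted at the neighbors of $u$ its *branches*. Each has $O(d^{r-1})$ nodes.

Condition on $H(u)$ and on the number of closing edges between each pair of communities, with $X_u=O(m)$. The closing edges can then be drawn one at a time, each uniformly among the unused pairs of its kind. Call a draw a *collision* if its ends lie in one branch, or if it meets a branch met by an earlier draw.

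There are $\Theta(d^{2r})$ pairs of each kind, and at any stage $O(md^{2r-1})$ pairs would collide. The number of collisions is thus dominated by $\mathrm{Bin}(O(m),O(m/d))$. By (F1), it is $o(m)$ for all $u$ whp.

The branches together with the non-colliding closing edges form a forest. With Lemma 3(b), this gives $\beta_1(B_r(u)-u)=o(m)$. The same lemma gives $\beta_1(B_{r-1}(u))=o(m)$ and $\beta_1(B_r(u))=X_u+o(m)$.

Any point other than $(r,0)$ has its span inside $[1,r]$ or $[0,r-1]$. By (2), $\mathrm{Dg}_1^r(u)$ therefore consists of $X_u+o(m)$ copies of $(r,0)$ and $o(m)$ other points. Hence, whp and uniformly,
$$
W_1(\mathrm{Dg}_1^r(u),\mathrm{Dg}_1^r(v))=\tfrac r2|X_u-X_v|+o(m).
$$
This proves the limit when $\sigma=0$.

**Attaining a prescribed count.** Let $\sigma>0$, so that $m=\Theta(\log n)$ and $m/d=n^{-1/(2r+1)+o(1)}$. Fix $y>0$ with $J:=I(y;\theta_i)<\sigma$, and put $N=\lfloor ym\rfloor$. Let $A_u$ be the event that:

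- $H(u)$ is a tree, and $B_{r-1}(u)$ has at most $Cd^{r-1}$ nodes, for a large constant $C$;
- $X_u=N$, and the $2N$ ends of the closing edges lie in distinct branches.

The first condition holds with probability $1-o(1)$, by Lemmas 2 and 3. Given a typical $H(u)$, (F2) shows that $X_u=N$ has probability $e^{-mJ+o(m)}$. A collision then has probability $O(m^2/d)=o(1)$. So $p=\Pr(A_u)\ge e^{-mJ-o(m)}$, and $np\ge n^{\Omega(1)}$.

We verify (4). Fix distinct $u,v\in C_i$, and reveal all pairs meeting $B_{r-1}(u)\cup B_{r-1}(v)$. This determines $H(u)$, $H(v)$ and $O_{uv}$. Counting paths of length at most $2r$ gives $\Pr(O_{uv})=O(m/d)$. At a cost of $O(n^{-3})$, assume that the revealed graphs satisfy the bounds of Lemmas 2 and 3(b). Assume also that $O_{uv}$ holds and that $H(u)$ and $H(v)$ are trees.

We claim that the nodes of $S_r(u)$ belonging to $H(v)$ lie in $o(m)$ branches of $u$. By additivity of the Euler characteristic, the forest $H(u)\cap H(v)$ has
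$$1+\beta_1(H(u)\cup H(v))=o(m)$$
components. A component that avoids $u$ lies in a single branch.

Suppose instead that a component contains $u$ and a node of $S_r(u)$. The path between these two nodes has length $r$ and lies in $H(v)$, where $u$ has depth at least one. If it began with a step to a child of $u$ in $H(v)$, it would keep descending and exceed depth $r$. So it begins with the edge from $u$ to its parent in $H(v)$, and this determines its branch. The claim follows.

Let $X_u'$ count the edges inside $S_r(u)\setminus V(H(v))$, and define $X_v'$ symmetrically. They depend on disjoint sets of unrevealed pairs, so they are conditionally independent. By the claim, only $o(m)\cdot O(d^{r-1})=o(d^r)$ nodes were removed from each sphere. Both variables thus have conditional mean $(\theta_i+o(1))m$.

On $A_u$, each branch meets at most one closing edge, so $X_u'=ym+o(m)$. The same holds for $X'_v$ on $A_v$. By (F1), both happen with conditional probability at most $e^{-2mJ+o(m)}\le n^{o(1)}p^2$. Therefore
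$$
\Pr(A_u\cap A_v\cap O_{uv})\le O(m/d)\,n^{o(1)}p^2+O(n^{-3}),
$$
which implies (4). By Lemma 4, whp $A_u$ occurs for some $u\in C_i$.

**Completing the proof.** The admissible values of $y$ are dense in $K(\theta_i,\sigma)$. Using a finite net, $\{X_u/m:u\in C_i\}$ converges to this interval in Hausdorff distance, and the limit formula follows. By the min–max formula in Section C, the two intervals are disjoint exactly when $D_+(\theta_i,\theta_j)>\sigma$.

If $D_+(\theta_i,\theta_j)<\sigma$, one value of $y$ is admissible for both communities. On $A_u$, the graphs $B_r(u)-u$ and $B_{r-1}(u)$ are forests. So $\mathrm{Dg}_1^r(u)$ consists of exactly $N$ copies of $(r,0)$, and $\mathrm{Dg}_1^s(u)$ is empty for $s<r$. This gives the identical diagrams. ∎

## E PROOF OF THEOREM 3

**Part (a).** Replacing $\widehat P$ by the true probabilities changes the function on each $G_u$ by $o(1)$ in supremum norm. By the stability of extended persistence (Cohen-Steiner et al., 2009), each of the two diagrams moves by at most this amount in bottleneck distance. The diagrams have $O(n)$ and $O(n^2)$ points, so they move by $o(n)$ and $o(n^2)$ in $W_1$. We may therefore use the true probabilities.

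Let $A_a$ be the subgraph of $G_u$ induced by its nodes in $C_a$. Whp, for every $u$, both $A_1$ and $A_2$ are connected and have $\Theta(n)$ nodes. Indeed, by (F1), any two nodes of $A_a$ have a common neighbor in $A_a$.

The function then equals $p_a$ on $A_a$ and falls to $q$ on each cross edge. Thus $\mathrm{Dg}_0G_u$ has at most two points off the diagonal, which proves the first formula.

Put $p^*=\max\{p_1,p_2\}$, and let $c_u$ be the number of cross edges of $G_u$. A cycle either lies in one $A_a$, or uses a cross edge and has range exactly $[q,p^*]$. Also, $\beta_1(G_u)=\beta_1(A_1)+\beta_1(A_2)+c_u-1$. By (2), $\mathrm{Dg}_1G_u$ consists of $c_u-1$ copies of $(p^*,q)$ and points on the diagonal. Hence
$$W_1(\mathrm{Dg}_1G_u,\mathrm{Dg}_1G_v)=\tfrac12(p^*-q)\,|c_u-c_v|.$$
Apply (F1) first to the neighbors of $u$, and then to the edges between them. This gives $c_u=n_1n_2q^2p_i+o(n^2)$ uniformly over $u\in C_i$, and the second formula follows.

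**Part (b).** The same two applications of (F1) give, uniformly over $u\in C_i$,
$$
\frac{e_1(u)}n\to\mu_i\mathbf 1,\qquad 
\frac{e_2(u)}{n^2}\to\sum_{a,b}\pi_aQ_{ia}\,Q_{ab}\,\pi_b(1-Q_{ib})=\mu_iM\mathbf 1-(M^2Q)_{ii}.
$$
Lemma 1 yields the formulas for $\delta_2$. If the expected degrees differ, then $g_1\ne g_2$.

Otherwise $M\mathbf 1=\kappa\mathbf 1$ for some $\kappa$. The other eigenvalue of $M$ is $\lambda=\operatorname{tr}M-\kappa=\pi_2(Q_{22}-Q_{12})>0$. Its eigenvector is $\varphi=(\sqrt{\pi_2/\pi_1},-\sqrt{\pi_1/\pi_2})^\top$. The vectors $\mathbf 1$ and $\varphi$ are orthonormal for the inner product weighted by $\pi$, so $Q=\kappa\mathbf 1\mathbf 1^\top+\lambda\varphi\varphi^\top$. Consequently, for every $\ell\ge0$,
$$
(M^\ell Q)_{ii}=\kappa^{\ell+1}+\lambda^{\ell+1}\,\frac{1-\pi_i}{\pi_i}.\tag{7}
$$
Since $\mu_iM\mathbf 1=\kappa^2$ for both $i$, the equality $g_1=g_2$ forces $\pi_1=\pi_2$. Equality of the expected degrees then gives $p_1=p_2$. ∎
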